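\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\def \bR {{\mathbb R}}
\def \bE {{\mathbb E}}
\def \bP {{\mathbb P}}
\def \be {{\boldsymbol e}}
\def \cC {{\mathcal C}}
\def \cH {{\mathcal H}}
\def \cK {{\mathcal K}}
\def \cN {{\mathcal N}}
\def \cR {{\mathcal R}}
\def \cX {{\mathcal X}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{Optimal measurement bounds for $\ell_{1,q}^q$ minimization under inter-group and intra-group sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

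\begin{abstract}
Consider vectors made of $r$ groups of length $n$, with at most $k$ active groups and at most $t$ nonzero entries in each group. For $0<q<1$ and $k,t\ge2$, we prove that the least number of linear measurements from which $\ell_{1,q}^q$ minimization recovers all such vectors has the order $k\log(er/k)+kt\log(en/t)$. No other $\ell_{p,q}^q$ penalty with $0<q\le1\le p$ attains this order in general: for suitable parameters, each of them loses a polynomial factor with every measurement matrix. The optimal matrices combine expanders with conditioned Cauchy columns, and Gaussian matrices cannot replace them. We also give error bounds for noisy data and a polynomial-time algorithm with the same order of measurements.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In many group-sparse problems, the active groups are themselves sparse. Let $x=(x_1,\dots,x_r)\in\bR^{rn}$ consist of $r$ groups $x_g\in\bR^n$. For $1\le k\le r$ and $1\le t\le n$, let $\Sigma_{k,t}$ be the set of vectors with at most $k$ nonzero groups and at most $t$ nonzero entries per group. For $0<q\le1\le p<\infty$, put $\|x\|_{p,q}^q:=\sum_{g=1}^r\|x_g\|_p^q$. Given $A\in\bR^{m\times rn}$ and $b\in\bR^m$, the $\ell_{p,q}^q$ regularization model \cite{Hu2017} is
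\begin{equation}\label{Reg}
\min_{z\in\bR^{rn}}\ \frac12\|Az-b\|_2^2+\lambda\|z\|_{p,q}^q,
\end{equation}
and its noiseless form is
\begin{equation}\label{Con}
\min_{z\in\bR^{rn}}\ \|z\|_{p,q}^q\quad\text{subject to}\quad Az=b.
\end{equation}
This family contains $\ell_1$ minimization, the group Lasso \cite{Yuan2006} and, for $p=1$ and $q<1$, the group bridge \cite{Huang2009}. Recently, Lin, Chen, Feng and Liu \cite{Lin2024} studied the proximal operator of the $\ell_{1,q}^q$-norm. In their experiments it outperformed the $\ell_{2,q}^q$-norm once the active groups were sparse. The recovery bounds in \cite{Hu2017} do not explain such an advantage, since they involve only the number of active groups.

To measure the advantage, we give each penalty its best matrix. Call $A$ \emph{$(p,q)$-exact} if every $x\in\Sigma_{k,t}$ is the unique solution of \eqref{Con} with $b=Ax$. Let $m_{p,q}=m_{p,q}(r,n,k,t)$ be the least number of rows of such a matrix. The natural benchmark is
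$$
H:=k\log\frac{er}{k}+kt\log\frac{en}{t},
$$
in which the location of an active group is paid for once, rather than $t$ times.

Thresholding algorithms that project onto $\Sigma_{k,t}$ succeed with $O(H)$ Gaussian measurements \cite{Baraniuk2010,Roth2020}. A sum of the $\ell_1$- and $\ell_{2,1}$-norms, weighted according to the sparsity, reaches a comparable bound for a fixed signal \cite{Cai2022}. Less is known about \eqref{Con}, whose objective does not depend on $k$ or $t$. For ordinary sparsity, a fixed exponent $q<1$ does not improve the order of the number of measurements \cite{FPRU2010}. The same holds for stable group-sparse recovery with $p=2$ \cite{Dirksen2018}. For $t=n$, Indyk and Razenshteyn \cite{Indyk2013} showed that the block restricted isometry property in $\ell_1$ requires the order $kn(1+\log_n(r/k))$ of rows. This can be far larger than $H$, but it says nothing about matrices without that property.

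In this paper, we prove for $k\ge3$ and $t\ge2$ that
$$
m_{1,q}\asymp_q H\ \ (q<1),\qquad m_{p,q}\ge kn\ \ (p>1),\qquad
m_{1,1}^3\log(2m_{1,1})\gtrsim k^3t\log^{5/2}\frac rk .
$$
Consequently, the penalties considered in \cite{Lin2024} are exactly the members of the $\ell_{p,q}^q$ family that always attain the order $H$. To our knowledge, both the upper bound for $m_{1,q}$ and the lower bound for $m_{1,1}$ are new. The latter assumes neither stability nor any isometry property.

Section \ref{Section2} constructs the two factors of our matrices and proves two volume estimates. Section \ref{Section3} contains the main theorem and an error bound for \eqref{Reg}. Section \ref{Section4} shows that an error bound of the same form can be reached in polynomial time. The last section lists what remains open.

\section{Preliminaries}\label{Section2}

We write $[n]:=\{1,\dots,n\}$. The letters $c,C$ stand for positive constants that may change from line to line. They are absolute unless a dependence is indicated. The Ky-Fan norm $\|v\|_{(t)}$ is the sum of the $t$ largest numbers $|v_i|$, and $\|B\|$ is the $\ell_1\to\ell_1$ operator norm of a matrix $B$. For $S\subseteq[r]$, the vector $x_S$ keeps the groups in $S$ and is zero elsewhere. For $v\in\bR^n$ and $T\subseteq[n]$, the vector $v_T$ is defined likewise. Put
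$$
f(x):=\|x\|_{1,q}^q,\qquad \sigma(x):=\min_{w\in\Sigma_{k,t}}f(x-w),\qquad \Phi(b):=\frac1m\sum_{i=1}^m|b_i|^q .
$$
We also apply $f$ to vectors whose groups have another length. Both $f$ and $\Phi$ are subadditive and homogeneous of degree $q$. H\"older's inequality gives $f(x_S)\le|S|^{1-q}\|x\|_1^q$ and $\Phi(b)\le(\|b\|_2/\sqrt m)^q$.

Two elementary inequalities will be used several times. For $v,h\in\bR^n$ and $|T|\le t$, splitting the coordinates along $T$ gives
\begin{equation}\label{Split}
\|v+h\|_1\ge\|v\|_1-2\|v_{T^c}\|_1+\|h\|_1-2\|h\|_{(t)}.
\end{equation}
Next, sort the groups of $y$ by decreasing $\ell_1$-norm and cut them into consecutive batches $S_0,S_1,\dots$ of $K$ groups, the last one possibly shorter. Then
\begin{equation}\label{Batch}
\|y_{S_j}\|_1^q\le K^q\max_{g\in S_j}\|y_g\|_1^q\le K^{q-1}f(y_{S_{j-1}}),\qquad j\ge1.
\end{equation}

\subsection{Compression inside a group}

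The next lemma is known. The matrix is the normalized adjacency matrix of a lossless expander, or the identity if $2t>n$; see \cite{Berinde2008} and \cite[Chapter 13]{FR2013}.

\begin{lemma}\label{Expander}
Let $0<\rho<1$ and $1\le t\le n$. There is $E\in\bR^{d\times n}$ with $t\le d\le C_\rho\, t\log(en/t)$ and $\|E\|\le1$ such that
$$
\|v\|_{(t)}\le\rho\|v\|_1+2\|Ev\|_1\qquad\text{for all }v\in\bR^n.
$$
\end{lemma}

This suffices for exact recovery. To control the minimizers of \eqref{Reg}, we also need a bounded right inverse. It plays the role of the quotient property in \cite{Wojtaszczyk2010}.

\begin{proposition}\label{Inverse}
For each $0\le\beta<1$ there is $D\ge1$ with the following property. Whenever $1\le t\le n^\beta$, there are $B\in\bR^{d\times n}$ and $R\in\bR^{n\times d}$ with $d\le Dt\log(en/t)$ such that
$$
BR=I,\qquad\|B\|\le1,\qquad\|R\|\le D,\qquad\|h\|_{(t)}\le\tfrac14\|h\|_1\ \text{ for all }h\in\ker B.
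$$
\end{proposition}
\begin{proof}
Call $\alpha\in[0,1)$ admissible if, for every $0<\delta<1$, there is $M$ with the following property. For every $N\ge1$, some matrix $J$ with $N$ columns and at most $MN$ rows satisfies
\begin{equation}\label{Spread}
\|y\|_1\le\|Jy\|_1\le M\|y\|_1,\qquad\|Jy\|_{(s)}\le\delta\|Jy\|_1
\end{equation}
for all $y\in\bR^N$ and all integers $1\le s\le N^\alpha$. Stacking $\lceil1/\delta\rceil$ identity matrices shows that $0$ is admissible.

Let $\alpha$ be admissible, $0\le\beta<1/(2-\alpha)$, $t\le n^\beta$ and $0<\delta<1$. Take $E\in\bR^{N\times n}$ from Lemma \ref{Expander} with $\rho=\delta$, and take $J\in\bR^{d\times N}$ as in \eqref{Spread}. Then $d\le MC_\delta t\log(en/t)$. Put $a:=\lfloor n/d\rfloor$. Since $\beta(2-\alpha)<1$, there is $n_0=n_0(\alpha,\beta,\delta)$ such that $n\ge n_0$ implies $a\ge2$ and $t/a\le t^\alpha/2$. For such $n$ we have $\lceil t/a\rceil\le t^\alpha\le N^\alpha$.

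Choose disjoint sets $I_1,\dots,I_d\subseteq[n]$ of size $a$, and define
$$
(Pv)_i:=\sum_{j\in I_i}v_j,\qquad U:=P^\top/a,\qquad B_0:=\delta P+JE(I-UP).
$$
Then $\|P\|=\|U\|=1$ and $PU=I$. Hence $B_0U=\delta I$ and $\|B_0\|\le1+2M$. Write any $h\in\bR^n$ as $h=v+Uw$, where $w=Ph$ and $v\in\ker P$. We have $\|w\|_1\le\|h\|_1$ and $\|v\|_1\le2\|h\|_1$, and
$$
h\in\ker B_0\iff \delta w=-JEv .
$$
For such $h$, the bounds \eqref{Spread} give $\|Ev\|_1\le\delta\|h\|_1$ and
$$
\|Uw\|_{(t)}\le\|w\|_{(\lceil t/a\rceil)}\le\delta\|h\|_1 .
$$
Lemma \ref{Expander} gives $\|v\|_{(t)}\le4\delta\|h\|_1$. Therefore,
\begin{equation}\label{Kernel}
\|h\|_{(t)}\le5\delta\|h\|_1\qquad\text{for all }h\in\ker B_0.
\end{equation}
With $\delta=1/20$, the matrices $B=B_0/(1+2M)$ and $R=(1+2M)U/\delta$ prove the proposition for this $\beta$ and $n\ge n_0$. For $n<n_0$, take $B=R=I$.

We claim that $\beta$ is itself admissible. The map $v\mapsto h=v-\delta^{-1}UJEv$ sends $\ker P$ into $\ker B_0$ and satisfies $\|v\|_1\le2\|h\|_1\le2(1+M/\delta)\|v\|_1$. Pairing coordinates within each $I_i$ produces $d\lfloor a/2\rfloor\ge n/6$ disjointly supported vectors $(\be_j-\be_{j'})/2$ in $\ker P$. Given $N'\ge1$, take $n=\max\{6N',n_0\}$ and $t=\lfloor n^\beta\rfloor$. Embed $\ell_1^{N'}$ isometrically into $\ker P$ and apply $v\mapsto2h$. By \eqref{Kernel}, the resulting matrix satisfies \eqref{Spread} with exponent $\beta$, with $5\delta$ in place of $\delta$, and with a constant independent of $N'$. Since $\delta$ is arbitrary, the claim follows.

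The supremum $\alpha^*$ of the admissible exponents thus satisfies $\alpha^*\ge1/(2-\alpha^*)$, which forces $\alpha^*=1$. Hence the construction covers every $\beta<1$.
\end{proof}

\subsection{Conditioned Cauchy matrices}

Stable distributions are a classical tool for embedding and sketching $\ell_p$ spaces \cite{Johnson1982,Indyk2006}. Friedland and Gu\'edon \cite{Friedland2013} used them to obtain restricted isomorphisms from $\ell_1$ into $\ell_q$ on ordinary sparse vectors. We need a group version. We prove it for a different ensemble, which also suits the algorithm in Section \ref{Section4}.

Let $\xi\in\bR^m$ have independent standard Cauchy entries, and let $N(u):=|\{i:|\xi_i|>u\}|$. Consider the event
\begin{equation}\label{Event}
N(u)\le\frac{2m}{u}\ \text{ for all }u>0,\qquad N\Big(\frac{m}{10s}\Big)\ge s\ \text{ for all integers }1\le s\le\frac m{10}.
\end{equation}

\begin{lemma}\label{Half}
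The event \eqref{Event} has probability at least $1/2$.
\end{lemma}
\begin{proof}
Put $G(u):=\bP(|\xi_1|>u)=\frac2\pi\arctan\frac1u\le\frac2{\pi u}$. The process $N(u)/(mG(u))$ is a nonnegative right-continuous martingale with mean one. By the maximal inequality, the first condition fails with probability at most $1/\pi$. For $u\ge1$ we have $G(u)\ge1/(2u)$. So the binomial variable $N(m/(10s))$ has mean at least $5s$, and it is below $s$ with probability at most $\exp(s-5s(1-e^{-1}))\le e^{-2s}$. Finally, $1/\pi+1/(e^2-1)<1/2$.
\end{proof}

From now on, $W\in\bR^{m\times rd}$ has independent columns, each distributed as $\xi$ conditioned on \eqref{Event}. It acts on vectors with $r$ groups of length $d$. Given the magnitudes of its entries, their signs are independent and uniform. By Lemma \ref{Half}, conditioning increases the probability of an event that depends on $j$ columns by a factor of at most $2^j$.

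\begin{proposition}\label{RIP}
Let $0<q<1$, $K\in[r]$ and $m\ge C_qK(d+\log(er/K))$. With probability at least $1-e^{-m/16}$, every $y$ with at most $K$ nonzero groups satisfies
\begin{equation}\label{RIPeq}
\frac18\|y\|_1^q\le\Phi(Wy)\le\frac{10}{1-q}\|y\|_1^q .
\end{equation}
\end{proposition}
\begin{proof}
Fix such a vector with $\|y\|_1=1$, and put $X_{ij}:=W_{ij}y_j$, where $j$ runs over single coordinates. By \eqref{Event}, at most $\sum_j2m|y_j|/u=2m/u$ pairs $(i,j)$ have $|X_{ij}|>u$. Integration gives the deterministic bounds
$$
\sum_{|X_{ij}|>1}|X_{ij}|^q\le\frac{2m}{1-q},\qquad\sum_{|X_{ij}|\le1}X_{ij}^2\le4m .
$$
Let $Y_i$ be the sum of those $X_{ij}$ in row $i$ with $|X_{ij}|\le1$. Condition on the magnitudes, and apply Hoeffding's inequality to $\sum_i\epsilon_iY_i$ for each $\epsilon\in\{\pm1\}^m$. This yields
$$
\bP\Big(\sum_i|Y_i|>3m\Big)\le2^me^{-9m/8}\le e^{-m/8}.
$$
Outside this event, $\Phi(Wy)\le3^q+2/(1-q)\le5/(1-q)$.

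Without conditioning, the entries of $Wy$ are independent standard Cauchy variables, and each has magnitude at least $1$ with probability $1/2$. By Hoeffding's inequality and Lemma \ref{Half}, $\bP(\Phi(Wy)<1/4)\le2^{Kd}e^{-m/8}$.

Let $\delta^q=(1-q)/80$. For each set of $K$ groups, take a $\delta$-net of the $\ell_1$ unit sphere supported there. There are at most $(er/K)^K(3/\delta)^{Kd}$ net points in total. If $C_q$ is large, then with probability at least $1-e^{-m/16}$ all of them satisfy $1/4\le\Phi(Wy)\le5/(1-q)$. Let $M$ be the maximum of $\Phi(Wy)$ over these spheres. Subadditivity gives $M\le5/(1-q)+\delta^qM$, so $M\le10/(1-q)$. The minimum is at least $1/4-\delta^qM\ge1/8$.
\end{proof}

\begin{corollary}\label{NSP}
Let $0<q<1$, $0<\varepsilon<1$ and $m\ge C_{q,\varepsilon}k(d+\log(er/k))$. With probability at least $1-e^{-m/16}$,
\begin{equation}\label{NSPeq}
f(y_S)\le\varepsilon f(y)+8k^{1-q}\Phi(Wy)\qquad\text{for all }y\in\bR^{rd}\text{ and }|S|\le k.
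\end{equation}
\end{corollary}
\begin{proof}
Choose an integer $a$ with $81a^{q-1}\le(1-q)\varepsilon$, and apply Proposition \ref{RIP} with $K=\min\{r,ak\}$. Recall that $f(y_S)\le k^{1-q}\|y\|_1^q$. If $K=r$, the claim follows at once from \eqref{RIPeq}. Otherwise, \eqref{RIPeq} and \eqref{Batch} give
$$
\|y\|_1^q\le8\Phi(Wy_{S_0})+\sum_{j\ge1}\|y_{S_j}\|_1^q\le8\Phi(Wy)+\frac{81}{1-q}K^{q-1}f(y).
$$
Multiplying by $k^{1-q}$ completes the proof.
\end{proof}

\subsection{Two volume estimates}

The first estimate is the packing argument of \cite{FPRU2010,Dirksen2018}.

\begin{lemma}\label{Packing}
Let $A\in\bR^{m\times rn}$ and $M\ge1$. Suppose that $f(x-x')\le Mf(z)$ whenever $x,x'\in\Sigma_{k,t}$ and $Az=A(x-x')$. Then $m\ge cqH/\log(1+4M)$.
\end{lemma}
\begin{proof}
Taking $z=0$ shows that $A$ is injective on $\Sigma_{k,t}$, so $m\ge kt$. On the range of $A$, put $\bar f(b):=\min\{f(z):Az=b\}$. Suppose that $\cX\subseteq\Sigma_{k,t}$ satisfies $f(x)=a>0$ for all $x\in\cX$, and $f(x-x')\ge a/2$ for distinct $x,x'\in\cX$. The sets $Ax+\{\bar f<a/(4M)\}$ are then disjoint and lie in $\{\bar f<a+a/(4M)\}$. Comparing volumes gives $|\cX|\le(1+4M)^{m/q}$.

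Over an alphabet of size $Q$, a greedy choice gives at least $(Q/4)^{s/2}$ words of length $s$ with pairwise Hamming distances at least $s/2$. We use this twice. First, form $k$ bins of $\lfloor r/k\rfloor$ groups. A word selects one group in each bin, and that group is set to $\be_1$. This gives a family with $a=k$. Second, form $t$ bins of $\lfloor n/t\rfloor$ coordinates in each of $k$ fixed groups. A word selects one coordinate in each bin, and that coordinate is set to $1$. Here $a=kt^q$. If two words differ in $j_g\le t$ bins of group $g$, then $f(x-x')\ge t^{q-1}\sum_gj_g\ge a/2$. Thus
$$
\frac mq\log(1+4M)\ge\max\Big\{\frac k2\log\frac r{8k},\ \frac{kt}2\log\frac n{8t}\Big\}.
$$
Together with $m\ge kt$, this proves the lemma.
\end{proof}

The second estimate says that a nonnegative random function with a small mean has small metric entropy. It will let us treat $\ell_1$ minimization without a stability assumption. The use of Jensen's inequality is in the spirit of Milman and Pajor \cite{Milman2000}.

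\begin{lemma}\label{Cone}
Let $V$ be a $\nu$-dimensional space of bounded real functions on a nonempty set $F$, and suppose that $V$ contains the constant function ${\bf 1}$. Let $\varphi$ be a random element of $V$ with finitely many values, such that $\varphi\ge0$ and $\bE\varphi\le\gamma{\bf 1}$ for some $\gamma>0$. If $\varphi'$ is an independent copy of $\varphi$, then
$$
\bP\Big(\sup_F|\varphi-\varphi'|\le\frac12\Big)\ge e^{-8\nu\sqrt\gamma}.
$$
\end{lemma}
\begin{proof}
The cone $\cC:=\{v\in V:v\ge0\}$ is closed, convex and pointed, and ${\bf 1}$ is an interior point. For a functional $\theta$ in the interior of the dual cone, let $P_\theta$ be the probability measure on $\cC$ with density $e^{-\theta(v)}/Z(\theta)$. The normalizing constant $Z$ is homogeneous of degree $-\nu$. It is classical that every interior point $u$ of $\cC$ is the mean of some $P_\theta$, and that then $\theta(u)=\nu$ \cite[Section I.3]{Faraut1994}. Put $\kappa:=2\sqrt\gamma$, and choose $\theta$ so that $P_\theta$ has mean $\frac\kappa4{\bf 1}$. Thus $\theta({\bf 1})=4\nu/\kappa$.

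Let $[0,u]:=\{v\in V:0\le v\le u\}$ and $\psi(u):=\log P_\theta([0,u])$. The function $\psi$ is increasing for the pointwise order. It is concave because marginals of log-concave functions are log-concave \cite{Prekopa1973}. Let $X,X'$ be independent with law $P_\theta$, and put $U:=X/(1+\kappa)+X'/\kappa$. The density of $U$ is
$$
\int_{[0,u]}\frac{e^{-(1+\kappa)\theta(v)}}{Z((1+\kappa)\theta)}\,\frac{e^{-\kappa\theta(u-v)}}{Z(\kappa\theta)}\,dv=(1+\kappa)^\nu e^{\psi(u)}\,\frac{e^{-\kappa\theta(u)}}{Z(\kappa\theta)}.
$$
The relative entropy of this law with respect to $P_{\kappa\theta}$ is nonnegative, so $\bE\psi(U)\ge-\nu\log(1+\kappa)\ge-\kappa\nu$. Since $\bE U\le\frac12{\bf 1}$, Jensen's inequality shows that $I:=[0,\frac12{\bf 1}]$ has $P_\theta(I)\ge e^{-\kappa\nu}$.

Take $X$ independent of $\varphi$ and $\varphi'$. As $\varphi+I\subseteq\cC$, we have
$$
\bP(X\in\varphi+I)=\bE e^{-\theta(\varphi)}\,P_\theta(I)\ge e^{-\gamma\theta({\bf 1})-\kappa\nu}=e^{-4\nu\sqrt\gamma}.
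$$
Condition on $X$ and apply the Cauchy--Schwarz inequality. It follows that $X$ lies in both $\varphi+I$ and $\varphi'+I$ with probability at least $e^{-8\nu\sqrt\gamma}$. In that case $|\varphi-\varphi'|\le1/2$ on $F$.
\end{proof}

\section{The measurement complexity of the $\ell_{p,q}^q$-norm}\label{Section3}

Our matrices have the form $A=W(I_r\otimes B)$. Each group is first compressed by $B\in\bR^{d\times n}$, and the compressed groups are then mixed by $W$. If $d=O(t\log(en/t))$, the number of rows required in Corollary \ref{NSP} is $O(H)$.

\subsection{Main results}

\begin{theorem}\label{MainTh}
Let $1\le k\le r$ and $1\le t\le n$. The following assertions hold.
\begin{itemize}
\item[(i)] Let $0<q<1$, and let $E$ be given by Lemma \ref{Expander} with $\rho=1/4$. If $m\ge C_qH$, then $A=W(I_r\otimes E)$ is $(1,q)$-exact with probability at least $1-e^{-m/16}$. Conversely, $m_{1,q}\ge cqH$ whenever $k,t\ge2$.
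\item[(ii)] If $0<q\le1<p$, then $m_{p,q}\ge kn$.
\item[(iii)] If $k\ge3$, then $m_{1,1}^3\log(2m_{1,1})\ge c\,k^3t\log^{5/2}(r/k)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Assume \eqref{NSPeq} with $\varepsilon=1/9$. Let $x\in\Sigma_{k,t}$, let $S$ be its set of nonzero groups, and let $0\ne h\in\ker A$. Put $y_g:=Eh_g$. Since $Wy=0$,
$$
f(y_S)\le\tfrac18f(y_{S^c})\le\tfrac18f(h_{S^c}).
$$
For $g\in S$, apply \eqref{Split} with $T=\supp(x_g)$. By Lemma \ref{Expander},
$$
\|x_g\|_1+\tfrac12\|h_g\|_1\le\|x_g+h_g\|_1+4\|y_g\|_1 .
$$
Take $q$-th powers, sum over $S$, and add the groups outside $S$. We obtain
$$
f(x+h)\ge\sum_{g\in S}\big(\|x_g\|_1+\tfrac12\|h_g\|_1\big)^q+\tfrac12f(h_{S^c})>f(x).
$$
Hence $A$ is $(1,q)$-exact.

Conversely, the difference of two vectors in $\Sigma_{\lfloor k/2\rfloor,\lfloor t/2\rfloor}$ lies in $\Sigma_{k,t}$. So any $(1,q)$-exact matrix satisfies the hypothesis of Lemma \ref{Packing} with these smaller parameters and $M=1$. Passing to them reduces $H$ by a factor of at most $9$.

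(ii) If $m<kn$, some nonzero $h\in\ker A$ is supported on the first $k$ groups. For each $g$ with $h_g\ne0$, choose $j$ with $h_{g,j}\ne0$ and set $x_g:=-\sign(h_{g,j})\be_j$. Set the other groups of $x$ to zero. Then $x\in\Sigma_{k,t}$. Since $p>1$, each nonzero group satisfies
$$
\|x_g+\tau h_g\|_p^p=(1-\tau|h_{g,j}|)^p+O(\tau^p)<1
$$
for small $\tau>0$. Hence $x$ is not a minimizer.

Assertion (iii) is Proposition \ref{BP} below.
\end{proof}

\begin{corollary}\label{Class}
Let $0<q\le1\le p<\infty$. The ratio $m_{p,q}/H$ is bounded over all $(r,n,k,t)$ if and only if $p=1$ and $q<1$. More precisely, for $k=3$, $t\ge2$, $n=t^2$ and $r=\lceil3e^t\rceil$,
$$
m_{p,q}\ \left\{\begin{array}{ll}
\le C_q\,t\log t,&\mbox{ if }p=1\mbox{ and }q<1,\\
\ge c\,t^{7/6}(\log t)^{-1/3},&\mbox{ if }p=q=1,\\
\ge3t^2,&\mbox{ if }p>1.
\end{array}\right.
$$
\end{corollary}
\begin{proof}
For these parameters, $H\asymp t\log t$ and $\log(r/k)\ge t$. Apply Theorem \ref{MainTh}. In the second case, either $m_{1,1}\ge t^2$ or $\log(2m_{1,1})\le3\log t$.
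\end{proof}

\begin{remark}\label{Any}
No stable decoder improves on the order $H$. Indeed, suppose that a map $\Theta$ satisfies $f(\Theta(Ax)-x)\le M\sigma(x)$ for all $x$. Let $x,x'\in\Sigma_{k,t}$ and $Az=A(x-x')$. Then $\Theta(A(x-z))=\Theta(Ax')=x'$, so $f(x'-x+z)\le Mf(z)$. Hence $f(x-x')\le(M+1)f(z)$, and Lemma \ref{Packing} applies.
\end{remark}

The linear dependencies that $E$ creates inside each group are essential, as the following example shows.

\begin{example}\label{Generic} (Counterexample)
Let $0<q<1$ and $m\le(k-1)n$. Suppose that any $m$ columns of $A$ are linearly independent, which holds almost surely for a Gaussian matrix. Write $\be_{g,1}$ for the first coordinate vector of group $g$. There is $h$ supported on the first $k-1$ groups with $Ah=A\be_{k,1}$. Put
$$
x:=\tau\sum_{g<k}\be_{g,1}+\be_{k,1}\in\Sigma_{k,1},\qquad z:=\tau\sum_{g<k}\be_{g,1}+h .
$$
Then $Az=Ax$, while $f(z)-f(x)\to-1$ as $\tau\to\infty$. So a Gaussian matrix needs more than $(k-1)n$ rows to be $(1,q)$-exact, even for $t=1$. This does not conflict with the experiments in \cite{Lin2024}, which use random signals.
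\end{example}

\subsection{Stability of the $\ell_{1,q}^q$ regularization}

We now allow arbitrary vectors and noisy data. The bound below does not depend on the relative sizes of the active groups.

\begin{theorem}\label{Stable}
Let $0<q<1$, $0\le\beta<1$ and $t\le n^\beta$. Let $B$ be given by Proposition \ref{Inverse}, and let $A=W(I_r\otimes B)$ with $m\ge C_{q,\beta}H$. With probability at least $1-e^{-m/16}$, the following holds for all $x\in\bR^{rn}$, $b\in\bR^m$ and $\eta\ge\|Ax-b\|_2$. Take $p=1$. Let $\widehat x$ be a global minimizer of \eqref{Reg} with $\lambda=k^{q-1}m^{q/2}\eta^{2-q}$ if $\eta>0$, or of \eqref{Con} if $\eta=0$. Then
$$
\|\widehat x-x\|_{1,q}^q\le16\,\sigma(x)+C_{q,\beta}\,k^{1-q}\Big(\frac\eta{\sqrt m}\Big)^q .
$$
The same holds for $t=n$ with $B=I$.
\end{theorem}
\begin{proof}
Let $R$ and $D$ be as in Proposition \ref{Inverse}, with $R=I$ and $D=1$ if $B=I$. Assume \eqref{NSPeq} with $\varepsilon=1/(20D)$. Let $w\in\Sigma_{k,t}$ attain $\sigma(x)$, and let $S$ be its set of nonzero groups. Put $u:=x-w$, $h:=\widehat x-x$ and $y_g:=Bh_g$.

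Fix $g\in S$ and put $v:=x_g+Ry_g$. Then $Bv=B\widehat x_g$, so replacing $\widehat x_g$ by $v$ does not change $A\widehat x$. Minimality gives $\|\widehat x_g\|_1\le\|v\|_1$. Apply \eqref{Split} to $v$ and $\widehat x_g-v\in\ker B$, with $T=\supp(w_g)$. This yields
$$
\|\widehat x_g-v\|_1\le4\|v_{T^c}\|_1\le4\|u_g\|_1+4D\|y_g\|_1 .
$$
Hence $\|h_g\|_1\le4\|u_g\|_1+5D\|y_g\|_1$, and so $f(h_S)\le4f(u_S)+5Df(y_S)$.

Put $\vartheta:=f(\widehat x)-f(x)$. Since $x_{S^c}=u_{S^c}$, subadditivity gives $f(h_{S^c})\le f(h_S)+2f(u_{S^c})+\vartheta$. Therefore $f(h)\le8\sigma(x)+10Df(y_S)+\vartheta$. By \eqref{NSPeq} and $f(y)\le f(h)$,
$$
f(h)\le16\sigma(x)+160Dk^{1-q}\Phi(Ah)+2\vartheta .
$$
If $\eta=0$, then $Ah=0$ and $\vartheta\le0$. If $\eta>0$, write $\|A\widehat x-b\|_2=s\eta$. Then $\|Ah\|_2\le(1+s)\eta$, and minimality gives $2\vartheta\le(1-s^2)\eta^2/\lambda$. The last two terms are thus at most
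$$
k^{1-q}(\eta/\sqrt m)^q\big(160D(1+s)^q+1-s^2\big),
$$
and the last factor is bounded above on $s\ge0$.
\end{proof}

\subsection{The case $p=q=1$}

We use two classical facts; see \cite{Pisier1989}. Let $\cK\subset\bR^m$ be a symmetric convex body with norm $\|\cdot\|_\cK$ and polar $\cK^\circ$. For a standard Gaussian vector $G$, put $w:=\bE\|G\|_\cK$ and $w^*:=\bE\|G\|_{\cK^\circ}$. The $MM^*$ estimate states that, after an invertible linear map is applied to $\cK$,
\begin{equation}\label{MM}
ww^*\le Cm\log(2m).
\end{equation}
Sudakov's inequality states that, for every $\eta>0$, the body $\cK$ can be partitioned into at most $\exp(C(w^*/\eta)^2)$ cells of Euclidean diameter at most $\eta$.

\begin{proposition}\label{BP}
Let $k\ge3$ and $L:=\log(r/k)$. If $A\in\bR^{m\times rn}$ is $(1,1)$-exact, then $m^3\log(2m)\ge ck^3tL^{5/2}$.
\end{proposition}
\begin{proof}
Since $m\ge kt$, we may assume that $L$ exceeds a large absolute constant. By deleting columns and then dependent rows, we may also assume that $n=t$ and that $A$ has rank $m$. Denote the columns by $a_j=a_{g,i}$, where $j=(g,i)\in[r]\times[t]$. Let $\cK$ be the convex hull of the vectors $\pm a_j$. Multiplying $A$ on the left by an invertible matrix, we arrange \eqref{MM}.

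Let $\Omega$ be a set of columns contained in at most $k$ groups, and let $\epsilon\in\{\pm1\}^\Omega$. Exactness gives $\|\sum_{j\in\Omega}\epsilon_ja_j\|_\cK=|\Omega|$. Taking a norming functional, we find that
\begin{equation}\label{Cert}
\text{some }y\in\cK^\circ\text{ satisfies }\langle y,a_j\rangle=\epsilon_j\text{ for all }j\in\Omega .
\end{equation}

\emph{Step 1: a signal that other groups can almost reproduce.} Partition $\cK$ into at most $e^{L/4}$ cells of diameter at most $\eta:=Cw^*/\sqrt L$. For $j=(g,i)$, let $\cN_j$ be the set of groups $g'$ such that $a_{g',i}$ lies in the same cell as $a_{g,i}$. For each $i$, at least half of the groups $g$ satisfy $|\cN_{(g,i)}|\ge re^{-L/4}/2$. Put $s:=\lfloor k/3\rfloor$. By averaging, some set $S$ of $s$ groups contains a set $J$ of at least $st/2$ columns with this property. As $L$ is large,
\begin{equation}\label{Crowd}
|\cN_j\setminus S|\ge ke^{L/2}\qquad\text{for all }j\in J.
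\end{equation}
Let $Z$ be the matrix with columns
$$
z_j:=a_{g,i}-\frac1{|\cN_j\setminus S|}\sum_{g'\in\cN_j\setminus S}a_{g',i},\qquad j=(g,i)\in J.
$$
Each $z_j$ has Euclidean norm at most $\eta$, so $Z^\top Z$ has trace at most $|J|\eta^2$. Hence there is an orthogonal projector $\Pi$ on $\bR^J$, of rank at least $|J|/2$, such that $Z\Pi$ has spectral norm at most $\sqrt2\eta$. Let $G'$ be a standard Gaussian vector in $\bR^J$. The covariance of $Z\Pi G'$ is dominated by $2\eta^2I$, so $\bE\|Z\Pi G'\|_\cK\le\sqrt2\eta w$. On the other hand,
$$
\bE\|\Pi G'\|_1=\sqrt{2/\pi}\sum_j\sqrt{\Pi_{jj}}\ge\sqrt{2/\pi}\sum_j\Pi_{jj}\ge|J|/\sqrt{2\pi}.
$$
Consequently, some $\xi\in\bR^J$ with $\|\xi\|_1=1$ satisfies
\begin{equation}\label{Gamma}
\|Z\xi\|_\cK\le\gamma:=\frac{4\eta w}{|J|}\le\frac{Cm\log(2m)}{kt\sqrt L}.
\end{equation}

\emph{Step 2: exactness keeps $\gamma$ from being small.} By \eqref{Cert}, the set
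$$
F:=\{y\in\cK^\circ:\langle y,a_j\rangle=\sign(\xi_j)\text{ for all }j\in\supp(\xi)\}
$$
is nonempty. Draw $j=(g,i)\in J$ with probability $|\xi_j|$, and then draw a label $g'$ uniformly from $\cN_j\setminus S$. Define the random affine function
$$
\omega(y):=1-\sign(\xi_j)\langle y,a_{g',i}\rangle,\qquad y\in F.
$$
It takes values in $[0,2]$, and $\bE\omega(y)=\langle y,Z\xi\rangle\le\gamma$ for all $y\in F$. Make $2s$ independent draws. Let $\varphi$ be the average of the first $s$ functions and $\varphi'$ the average of the others. Affine functions on $F$ form a space of dimension at most $m+1$, so Lemma \ref{Cone} gives
\begin{equation}\label{Close}
\bP\Big(\sup_F|\varphi-\varphi'|\le\frac12\Big)\ge e^{-8(m+1)\sqrt\gamma}.
\end{equation}

By \eqref{Crowd}, each draw repeats an earlier label with conditional probability at most $e^{-L/2}$. Hence the probability of at least $s/4$ repetitions is at most $4^se^{-sL/8}$. Suppose that there are fewer repetitions. Then at most $s/2$ draws share their label with another draw. The columns $a_{g',i}$ of the remaining draws lie in distinct groups outside $S$, and together with $S$ they occupy at most $3s\le k$ groups. By \eqref{Cert}, there is $y\in F$ at which the remaining draws have $\omega(y)=2$ in the first half and $\omega(y)=0$ in the second half. At this point, $\varphi(y)-\varphi'(y)\ge1$.

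Comparing with \eqref{Close} yields $e^{-8(m+1)\sqrt\gamma}\le4^se^{-sL/8}$. Since $L$ is large, $m^2\gamma\ge ck^2L^2$. Substituting \eqref{Gamma} completes the proof.
\end{proof}

\section{A polynomial-time algorithm}\label{Section4}

The problems \eqref{Reg} and \eqref{Con} are nonconvex for $q<1$. In this section, we show that the matrices of Theorem \ref{MainTh}(i) nevertheless admit an efficient stable decoder, with no restriction on $t$. It alternates median estimates with thresholding, as does the sparse matching pursuit of \cite{Berinde2008b}. The difference is that the number of rows entering each median is chosen from the data. We count real arithmetic operations, comparisons and powers as unit operations.

Fix $0<\delta\le1/2$, and put
$$
\Gamma:=10^8,\qquad\Lambda:=20\Gamma/\delta,\qquad\Delta:=\Lambda/m,\qquad\bar s:=\lceil4/\Delta\rceil .
$$
For $b\in\bR^m$, a column index $j$ and $s\in[\bar s]$, let $\mu_{j,s}$ be a median of the ratios $b_i/W_{ij}$ over the $s$ rows with the largest $|W_{ij}|$. We call these the top $s$ rows of column $j$. Define
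$$
[\Psi(b)]_j:=\sign(\mu_{j,s})\,s\Delta,
$$
where $s$ is the largest index in $[\bar s]$ with $|\mu_{j,s}|\ge s\Delta$. If there is no such index, set $s=0$ and $[\Psi(b)]_j=0$.

\begin{lemma}\label{Median}
Let $0<q<1$. There are $c_0\in(0,1/320]$ and $C_0$, depending only on $q$ and $\delta$, with the following property. Let $K\in[r]$ and $m\ge C_0K(d+\log(er/K))$. With probability at least $1-2e^{-c_0m}$, the bounds \eqref{RIPeq} hold and
$$
\|(\Psi(Wh+\zeta)-h)_S\|_1\le4\delta
$$
for every set $S$ of $K$ groups, every $h$ supported on $S$ with $\|h\|_1\le1$, and every $\zeta\in\bR^m$ with $\Phi(\zeta)\le c_0$.
\end{lemma}
\begin{proof}
Choose $0<\delta_0\le\delta$ with $10\delta_0^q\le(1-q)c_0$. For each $S$, take a $\delta_0$-net of the $\ell_1$ unit ball supported on $S$. Under \eqref{RIPeq}, the approximation error can be moved into $\zeta$. It therefore suffices to prove the bound $3\delta$ for net points $h$ and $\Phi(\zeta)\le2c_0$.

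Put $b:=Wh+\zeta$ and $\cR:=\{i:|\zeta_i|>1\}$, so that $|\cR|\le2c_0m$. Let $j$ range over the $Kd$ columns in $S$. Call a pair $(i,j)$ \emph{bad} if
$$
i\in\cR\qquad\text{or}\qquad\Big|\sum_{j'\ne j}W_{ij'}h_{j'}\Big|>\Gamma .
$$
Let $s_j$ be the largest $s\in\{0,\dots,\bar s\}$ such that at least $s/2$ of the top $s$ rows of column $j$ give bad pairs. Put $\epsilon:=\delta/(6\Lambda)$. For large $C_0$ we have $\epsilon m+\bar s\le m/10$.

If $i$ is among the top $s$ rows and $(i,j)$ is not bad, then \eqref{Event} gives $|b_i/W_{ij}-h_j|\le20\Gamma s/m=\delta s\Delta$. Hence
\begin{equation}\label{Good}
|\mu_{j,s}-h_j|\le\delta s\Delta\qquad\text{for }s_j<s\le\bar s .
\end{equation}
Suppose for the moment that
\begin{equation}\label{Few}
\sum_js_j<\epsilon m .
\end{equation}
Let $s$ be the index selected by $\Psi$ in column $j$. If $s>s_j$, then by \eqref{Good} the estimated sign is correct and $|h_j|\ge(1-\delta)s\Delta$. In particular $s\Delta\le2$, so $s<\bar s$. The index $s+1$ fails the test, and thus $|h_j|\le(1+\delta)(s+1)\Delta$. If $s\le s_j$, then $s_j+1\le\bar s$ by \eqref{Few}. This index fails the test, and thus $|h_j|\le(1+\delta)(s_j+1)\Delta$. In both cases,
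$$
|[\Psi(b)]_j-h_j|\le2\delta|h_j|+3(s_j+1)\Delta .
$$
The sum over $j$ is at most $2\delta+3\Lambda\epsilon+3\Lambda Kd/m$, which is at most $3\delta$ for large $C_0$.

It remains to establish \eqref{Few} uniformly. If it fails, we can choose $n_j\in\{0,s_j\}$ whose sum $N$ satisfies $\epsilon m\le N\le\epsilon m+\bar s\le m/10$. Call $(i,j)$ \emph{marked} if $n_j>0$ and $|W_{ij}|>m/(10n_j)$. By \eqref{Event}, at least $N/2$ pairs are both marked and bad.

Fix $S$, $h$, $\cR$ and $(n_j)$. We bound the probability of the last event for independent, unconditioned Cauchy entries. Let $Z_i$ count the marked bad pairs in row $i$. These variables are independent. Within a row, the marks are independent and their probabilities sum to at most $\nu:=10N/m\le1$. For $i\in\cR$, it follows that $\bE e^{Z_i}\le e^{2\nu}$. For $i\notin\cR$, let $M_j$ count the marked pairs in row $i$ other than $(i,j)$. Then
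$$
e^{Z_i}-1\le Z_ie^{Z_i}\le\sum_j{\bf 1}_{\{(i,j)\text{ marked}\}}{\bf 1}_{\{(i,j)\text{ bad}\}}\,e^{1+M_j}.
$$
In each term, the first indicator is independent of the other factors. The pair is bad with probability at most $1/\Gamma$, and $\bE e^{2M_j}\le e^7$. By the Cauchy--Schwarz inequality, $\bE e^{Z_i}\le1+\nu e^{9/2}\Gamma^{-1/2}\le e^{\nu/80}$. Therefore,
$$
\bP\Big(\sum_iZ_i\ge\frac N2\Big)\le\exp\Big(-\frac N2+40c_0N+\frac N8\Big)\le e^{-\epsilon m/4}.
$$
Conditioning on \eqref{Event} and taking a union bound over $S$, $h$, $(n_j)$ and $\cR$ multiply this by at most
$$
2^{Kd}\binom rK\Big(\frac3{\delta_0}\Big)^{Kd}\binom{m+Kd}{Kd}\sum_{a\le2c_0m}\binom ma .
$$
Choose first $c_0\le\epsilon/8$ small and then $C_0$ large, so that this factor is at most $e^{\epsilon m/8}$. Adding the failure probability in Proposition \ref{RIP} completes the proof.
\end{proof}

Now fix $\delta$ by $(8\delta)^q=(1-q)/640$. Let $\cH$ keep the $\min\{2k,r\}$ groups with the largest $\ell_1$-norms and set the others to zero. Given $b$, start from $z^0=0$ and iterate
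\begin{equation}\label{Iter}
\left\{\begin{array}{l}
\phi_\ell:=\Phi(b-Wz^\ell),\qquad\tau_\ell:=(16\phi_\ell)^{1/q},\\[2pt]
z^{\ell+1}:=\cH\big(z^\ell+\tau_\ell\Psi((b-Wz^\ell)/\tau_\ell)\big),
\end{array}\right.
\end{equation}
stopping if $\phi_\ell=0$. After $N$ steps, let $\widehat y$ be the iterate with the smallest $\phi_\ell$. Finally, solve the $r$ linear programs
\begin{equation}\label{LP}
\widehat x_g\in\arg\min_{v\in\bR^n}\ \|v\|_1+4\|Ev-\widehat y_g\|_1,\qquad g\in[r].
\end{equation}
Each step of \eqref{Iter} uses a number of operations polynomial in $m$ and $rn$.

\begin{theorem}\label{Algo}
Let $0<q<1$, and let $A=W(I_r\otimes E)$ be as in Theorem \ref{MainTh}(i), with $m\ge C_qH$. With probability at least $1-2e^{-c_qm}$, for all $x\in\bR^{rn}$, $\zeta\in\bR^m$ and $N\ge1$, the output for $b=Ax+\zeta$ satisfies
$$
\|\widehat x-x\|_{1,q}^q\le C_q\Big(\sigma(x)+k^{1-q}\Phi(\zeta)+2^{-N}k^{1-q}\Phi(b)\Big).
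$$
\end{theorem}
\begin{proof}
Assume the conclusions of Lemma \ref{Median} with $K=\min\{6k,r\}$. Put $y_g:=Ex_g$, $y':=\cH(y)$ and $\zeta':=\zeta+W(y-y')$, so that $b=Wy'+\zeta'$. The groups of $y$ beyond the $k$ largest contribute at most $\sigma(x)$ to $f(y)$. By \eqref{RIPeq} and \eqref{Batch} with batches of $k$ groups,
\begin{equation}\label{Tail}
f(y-y')\le\sigma(x),\qquad\Phi(\zeta')\le\Phi(\zeta)+\frac{10}{1-q}k^{q-1}\sigma(x).
\end{equation}

Suppose that $\phi_\ell>0$ and $\Phi(\zeta')\le c_0\phi_\ell$. By \eqref{RIPeq}, $\|y'-z^\ell\|_1^q\le8(\phi_\ell+\Phi(\zeta'))\le\tau_\ell^q$. Also, $\Phi(\zeta'/\tau_\ell)\le c_0$. Let $u$ be the argument of $\cH$ in \eqref{Iter}, and let $S$ be a set of $K$ groups containing the nonzero groups of $y'$, $z^\ell$ and $z^{\ell+1}$. Lemma \ref{Median} gives $\|u_S-y'\|_1\le4\delta\tau_\ell$. By the definition of $\cH$, we have $\|u_S-z^{\ell+1}\|_1\le\|u_S-y'\|_1$. Hence $\|z^{\ell+1}-y'\|_1\le8\delta\tau_\ell$, and
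$$
\phi_{\ell+1}\le\frac{160}{1-q}(8\delta)^q\phi_\ell+\Phi(\zeta')\le\frac12\phi_\ell .
$$
It follows that $\min_{\ell\le N}\phi_\ell\le\max\{2^{-N}\Phi(b),\Phi(\zeta')/c_0\}$. Since $\widehat y-y'$ has at most $4k$ nonzero groups, \eqref{RIPeq} gives
\begin{equation}\label{Outer}
f(\widehat y-y')\le(4k)^{1-q}\|\widehat y-y'\|_1^q\le C_qk^{1-q}\big(2^{-N}\Phi(b)+\Phi(\zeta')\big).
\end{equation}

Let $w\in\Sigma_{k,t}$ attain $\sigma(x)$, and put $h:=\widehat x-x$. Comparing $\widehat x_g$ with $x_g$ in \eqref{LP} gives
$$
\|\widehat x_g\|_1+4\|Eh_g\|_1\le\|x_g\|_1+8\|\widehat y_g-y_g\|_1 .
$$
By \eqref{Split} and Lemma \ref{Expander}, the left-hand side is at least $\|x_g\|_1-2\|x_g-w_g\|_1+\frac12\|h_g\|_1$. Thus $\|h_g\|_1\le4\|x_g-w_g\|_1+16\|\widehat y_g-y_g\|_1$ for every $g$, and so $f(h)\le4\sigma(x)+16f(\widehat y-y)$. The claim now follows from \eqref{Tail} and \eqref{Outer}.
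\end{proof}

\begin{remark}
For $x\in\Sigma_{k,t}$ and $\zeta=0$, the outputs converge geometrically to $x$. On the event in Theorem \ref{MainTh}(i), this is the global minimizer of \eqref{Con} with $p=1$. By Remark \ref{Any}, the order $H$ cannot be lowered for a decoder whose error is bounded by a multiple of $\sigma(x)$.
\end{remark}

\section{Conclusions and remarks}

Theorem \ref{MainTh} determines, up to constants depending on $q$, how many measurements $\ell_{1,q}^q$ minimization needs to recover all vectors with inter-group and intra-group sparsity. By Corollary \ref{Class}, the inner $\ell_1$-norm and the nonconvex outer power are both necessary for reaching this order within the $\ell_{p,q}^q$ family. Theorems \ref{Stable} and \ref{Algo} add stability and efficient decoding at the same order.

The constants in our proofs are large, and the constructions are not offered as practical designs. Three questions remain open. First, we do not know the exact order of $m_{1,1}$. Second, Theorem \ref{Stable} does not cover $n^{1-o(1)}\le t<n$, although Theorems \ref{MainTh} and \ref{Algo} do. Third, we have not shown that the proximal gradient method used in \cite{Lin2024} succeeds with $O(H)$ measurements for some matrix.

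\begin{thebibliography}{99}

\bibitem{Hu2017}
Y.~Hu, C.~Li, K.~Meng, J.~Qin, X.~Yang, Group sparse optimization via $\ell_{p,q}$ regularization, J. Mach. Learn. Res. 18~(30) (2017) 1--52.

\bibitem{Yuan2006}
M.~Yuan, Y.~Lin, Model selection and estimation in regression with grouped variables, J. R. Stat. Soc. Ser. B Stat. Methodol. 68 (2006) 49--67.

\bibitem{Huang2009}
J.~Huang, S.~Ma, H.~Xie, C.-H. Zhang, A group bridge approach for variable selection, Biometrika 96 (2009) 339--355.

\bibitem{Lin2024}
R.~Lin, S.~Chen, H.~Feng, Y.~Liu, Computing the proximal operator of the $q$-th power of the $\ell_{1,q}$-norm for group sparsity, arXiv:2409.14156 (2024).

\bibitem{Baraniuk2010}
R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, C.~Hegde, Model-based compressive sensing, IEEE Trans. Inf. Theory 56 (2010) 1982--2001.

\bibitem{Roth2020}
I.~Roth, M.~Kliesch, A.~Flinth, G.~Wunder, J.~Eisert, Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements, IEEE Trans. Signal Process. 68 (2020) 4002--4016.

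\bibitem{Cai2022}
T.~T. Cai, A.~R. Zhang, Y.~Zhou, Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference, IEEE Trans. Inf. Theory 68 (2022) 5975--6002.

\bibitem{FPRU2010}
S.~Foucart, A.~Pajor, H.~Rauhut, T.~Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, J. Complexity 26 (2010) 629--640.

\bibitem{Dirksen2018}
S.~Dirksen, T.~Ullrich, Gelfand numbers related to structured sparsity and Besov space embeddings with small mixed smoothness, J. Complexity 48 (2018) 69--102.

\bibitem{Indyk2013}
P.~Indyk, I.~Razenshteyn, On model-based RIP-1 matrices, in: Proceedings of ICALP, 2013; arXiv:1304.3604.

\bibitem{Berinde2008}
R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, M.~J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, in: 46th Allerton Conference on Communication, Control, and Computing, 2008.

\bibitem{FR2013}
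S.~Foucart, H.~Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.

\bibitem{Wojtaszczyk2010}
P.~Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010) 1--13.

\bibitem{Johnson1982}
W.~B. Johnson, G.~Schechtman, Embedding $\ell_p^m$ into $\ell_1^n$, Acta Math. 149 (1982) 71--85.

\bibitem{Indyk2006}
P.~Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, J. ACM 53 (2006) 307--323.

\bibitem{Friedland2013}
O.~Friedland, O.~Gu\'edon, Sparsity and non-Euclidean embeddings, Israel J. Math. 197 (2013) 329--345.

\bibitem{Milman2000}
V.~D. Milman, A.~Pajor, Entropy and asymptotic geometry of non-symmetric convex bodies, Adv. Math. 152 (2000) 314--335.

\bibitem{Faraut1994}
J.~Faraut, A.~Kor\'anyi, Analysis on Symmetric Cones, Oxford University Press, 1994.

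\bibitem{Prekopa1973}
A.~Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335--343.

\bibitem{Pisier1989}
G.~Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press, 1989.

\bibitem{Berinde2008b}
R.~Berinde, P.~Indyk, M.~Ru\v{z}i\'c, Practical near-optimal sparse recovery in the $L_1$ norm, in: 46th Allerton Conference on Communication, Control, and Computing, 2008.

\end{thebibliography}

\end{document}
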